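\documentclass[a4paper,11pt]{scrartcl}

\usepackage[utf8]{inputenc}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ptime}{\mathsf{PTIME}}
\newcommand{\np}{\mathsf{NP}}
\newcommand{\conp}{\mathsf{co}\textup{-}\mathsf{NP}}
\newcommand{\ph}{\mathsf{PH}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\coC}{\mathsf{co}\textup{-}\mathcal{C}}
\newcommand{\chopped}[1]{\mathsf{chopped}\textup{-}#1}
\newcommand{\polycomp}[1]{\mathsf{poly}\textup{-}\mathsf{comp}\textup{-}#1}
\newcommand{\Sigmap}{\Sigma^{\mathsf{p}}}
\newcommand{\Pip}{\Pi^{\mathsf{p}}}
\newcommand{\len}{\mathrm{len}}
\newcommand{\poly}{\mathrm{poly}}

\title{A Direct Proof of the Conditional Separation of the Chopped Classes}
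\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Chen's framework of parameter compilation classifies problems by
whether a part of the input can be preprocessed into a short string
that makes the rest easy. Its lower bounds rest on one theorem:
unless the polynomial hierarchy collapses, the \emph{chopped} versions
of the classes of that hierarchy satisfy only the evident
containments, and problems that are hard for one of them lie outside
the lower ones. The original proof develops a calculus of reductions,
passes to advice classes, and then appeals to Yap's theorem.
In this article, we prove the theorem directly from the definitions,
by writing down a single quantified formula. We also give a short
uniform proof of Chen's four completeness results for $\chopped{\np}$.
\end{abstract}

\section{Introduction}

Suppose that a knowledge base is to be queried many times. One may
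then be willing to spend a long time translating it, once, into a form
that supports fast answers, provided that this form is not much larger
than the original. When no such translation can be found, one would
like a reason to believe that none exists.

Chen~\cite{Chen15} gave a framework in which such reasons can be
supplied. A problem comes with a \emph{parameterization}, which
selects the part of an instance that may be compiled. The class
$\polycomp{\ptime}$ consists of the problems that become tractable
after a compilation of polynomial length, and each classical class
$\C$ yields a class $\chopped{\C}$ against which hardness is measured.
The main theorem~\cite[Theorem~19]{Chen15} is what turns hardness into
a lower bound.\footnote{Statement numbers for~\cite{Chen15} refer to
the arXiv version.} It concerns distinct classes $\C$ and $\C'$ of the
polynomial hierarchy (PH), where the level of $\C'$ is at most that
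of $\C$, and asserts that if the PH does not collapse, then
\begin{itemize}
\item $\chopped{\C}$ is not contained in $\chopped{\C'}$, and
\item no $\chopped{\C}$-hard problem belongs to $\chopped{\C'}$.
\end{itemize}

The original proof has three layers. First, a composition lemma for
compilable functions gives the transitivity of reductions and the
closure of the classes under them, with the help of a second
characterization of the chopped classes (Appendix~A and
statements~12--15 of~\cite{Chen15}). Next, containment of chopped
classes is translated into a statement about advice (statements~17
and~18). Finally, the collapse is obtained by citing a theorem of
Yap~\cite{Yap83}. We are not aware of another proof; the later
application by Berkholz and Chen~\cite[Theorem~2.4]{BerkholzChen}
refers back to this one.

In this article, we replace all three layers, including the proof of
Yap's theorem, with one argument of less than a page
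(Section~\ref{sect:main}). Beyond the definitions, it uses only the
rules for manipulating quantifiers in the PH. The idea is as follows.
To establish a statement of the form ``for every $y$ there is a
witness $z$'', guess the few compiled strings that are relevant to it,
and regard them as \emph{proposing} a set of strings $z$ for each $y$.
Then check that this set is non-empty and contains only witnesses.
This check costs one alternation less than the statement did. Since it
is conclusive wherever the guess came from, we never have to verify
that the guess is a correct compilation, or to show that any class of
the framework is closed under reductions.

The proof works equally well with $\chopped{\C'}$ replaced by its
superclass $\polycomp{\C'}$, and we state the theorem in that way.
The form used in applications is then a special case: a
$\chopped{\np}$-hard problem is not in $\polycomp{\ptime}$ unless the
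PH collapses.

Two further sections are independent of the main proof.
Section~\ref{sect:yap} shows that Chen's theorem in turn implies
Yap's, so that citing the latter imports the whole difficulty.
Section~\ref{sect:completeness} derives the four completeness results
of~\cite[Theorem~30]{Chen15} from the classical $\np$-completeness of
the problems, with a single hardness argument for all four.

\paragraph{Related work.}
The study of compilability by means of classes and reductions, and its
connection to advice, go back to Cadoli, Donini, Liberatore, and
Schaerf~\cite{CDLS02}.

The devices in our main proof are known ones. Guessing advice with an
outermost existential quantifier is the method of Karp and
Lipton~\cite{KarpLipton80} and of Yap~\cite{Yap83}, and we regard it
as folklore that nondeterministic advice need only be tested for false
positives. Storing compiled parameters in a table is the idea behind
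Chen's composition lemma. Our contribution is the short route obtained
by using the table directly as the guessed string. The extension of
the statement to $\polycomp{\C'}$ could also be extracted from Chen's
arguments.

Deeper collapses can be had with more work. See Cai, Chakaravarthy,
Hemaspaandra, and Ogihara~\cite{CCHO05} for the hypothesis
$\np \subseteq \conp/\poly$, and Hirsch and Volkovich~\cite{HV26} for
the hypothesis $\np \subseteq \ptime/\poly$. Chen's theorem does not
specify a level of collapse, and we do not try to optimize it.

\section{Preliminaries}

Strings are over a finite alphabet $\Sigma \supseteq \{0,1\}$; tuples
and finite sets of strings are encoded as strings by listing their
entries. As in~\cite{Chen15}, the languages of problems are taken to be
different from $\emptyset$ and $\Sigma^*$, and a \emph{classical
complexity class} is any set of computable languages. Polynomials used
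as bounds have coefficients in $\mathbb{N}$. A function $c$ is
\emph{poly-length} if $|c(x)|$ is bounded by a polynomial in $|x|$.

A \emph{parameterization} is a polynomial-time computable map
$\kappa \colon \Sigma^* \to \Sigma^*$. Together with a language $Q$,
it forms a \emph{parameterized problem} $(Q,\kappa)$. We write $\len$
for the parameterization $x \mapsto 1^{|x|}$.

The \emph{classes of the PH} at \emph{level} $i \geq 0$ are
$\Sigmap_i$ and $\Pip_i$. Each consists of the complements of the
languages in the other, both are contained in each class of higher
level, and at level $0$ both equal $\ptime$. We write $\coC$ for the
class of complements of languages in $\C$. A class $\C'$ of the PH is
\emph{above} a class $\C$ of the PH when it equals $\C$ or has a higher
level. We use the following textbook facts, valid for
$i \geq 1$~\cite{Stockmeyer76,Wrathall76}.
\begin{itemize}
\item[(F1)] Both $\Sigmap_i$ and $\Pip_i$ are closed under union,
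intersection, and many-one polynomial-time reduction. Moreover,
$\Sigmap_i$ is closed under existential, and $\Pip_i$ under universal,
quantification over strings of polynomially bounded length.

\item[(F2)] For each $L \in \Pip_{i+2}$ there are $A \in \Pip_i$ and a
polynomial $p$ such that
$x \in L \Leftrightarrow \forall y\, \exists z\, (xyz \in A)$, where
$y$ and $z$ range over $\Sigma^{p(|x|)}$.\footnote{The concatenation
$xyz$ determines the triple $(x,y,z)$, as $n + 2p(n)$ is strictly
increasing in $n$.}

\item[(F3)] If $\Pip_i \subseteq \Sigmap_i$, then $\ph = \Sigmap_i$.
\end{itemize}

\section{Framework}

We recall the definitions of~\cite{Chen15} that are needed to state
the results.

\subsection{Problem classes}

\begin{definition}
Let $\kappa$ be a parameterization. A function $g$ is
\emph{poly-compilable} with respect to $\kappa$ if it can be written
as $g(x) = f(c(\kappa(x)),x)$, with $f$ computable in polynomial time
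and with $c$ computable and poly-length.
\end{definition}

\begin{definition}
Let $\C$ be a classical complexity class. A problem $(Q,\kappa)$
belongs to $\polycomp{\C}$ if, for some $B \in \C$ and some $g$ that
is poly-compilable with respect to $\kappa$, all strings $x$ satisfy
$x \in Q \Leftrightarrow g(x) \in B$. It belongs to $\chopped{\C}$ if
this can be achieved with $|g(x)|$ bounded by a polynomial in
$|\kappa(x)|$.
\end{definition}

Thus $\chopped{\C} \subseteq \polycomp{\C}$. Also, taking $g$ to be
the identity shows that $(A,\len) \in \chopped{\C}$ whenever
$A \in \C$.

\subsection{Reduction}

\begin{definition}
A \emph{poly-comp reduction} from $(P,\lambda)$ to $(Q,\kappa)$ is a
pair $(g,s)$, where $g$ is poly-compilable with respect to $\lambda$
and $s$ is a computable, poly-length map from strings to finite sets
of strings, such that all strings $x$ satisfy
\[
x \in P \Leftrightarrow g(x) \in Q
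\qquad\text{and}\qquad
\kappa(g(x)) \in s(\lambda(x)).
\]
\end{definition}

Each problem reduces to itself, via the identity and $s(k) = \{k\}$.
A problem is \emph{$\chopped{\C}$-hard} if every member of
$\chopped{\C}$ has a poly-comp reduction to it, and
\emph{$\chopped{\C}$-complete} if it is, in addition, a member.

\section{Chopped classes and the polynomial hierarchy}
\label{sect:main}

In this section, we prove the main theorem. Because
$\chopped{\C'} \subseteq \polycomp{\C'}$, the following statement
includes both claims of~\cite[Theorem~19]{Chen15}.

\begin{theorem}
\label{thm:main}
Let $\C$ be a class of the PH at level $i$, and let $\C'$ be a class
of the PH that is not above $\C$. Each of the following conditions
implies that $\ph = \Sigmap_{i+2}$.
\begin{enumerate}
\item $\chopped{\C} \subseteq \polycomp{\C'}$.
\item Some $\chopped{\C}$-hard problem belongs to $\polycomp{\C'}$.
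\end{enumerate}
\end{theorem}

We treat the two conditions together, by means of a lemma.

\begin{lemma}
\label{lemma:collapse}
Let $\C$ be a class of the PH at level $i \geq 1$. Suppose that, for
each $A \in \C$, the problem $(A,\len)$ has a poly-comp reduction to
some problem in $\polycomp{(\coC)}$. Then
$\Pip_{i+2} \subseteq \Sigmap_{i+2}$.
\end{lemma}

\begin{proof}
The equivalences in the definitions remain true when all of the
languages are complemented, so we may assume that $\C = \Pip_i$.
Let $L \in \Pip_{i+2}$, and take $A \in \Pip_i$ and $p$ as in (F2).
By hypothesis, there is a reduction $(g,s)$ from $(A,\len)$ to some
$(Q,\kappa) \in \polycomp{\Sigmap_i}$. Following the definitions,
write
\[
g(w) = f(c(1^{|w|}),w)
\qquad\text{and}\qquad
u \in Q \Leftrightarrow f'(c'(\kappa(u)),u) \in B,
\]
where $B \in \Sigmap_i$.

For a pair $a = (d,T)$ consisting of a string and a lookup table,
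define
\[
h(a,w) = f'(T[\kappa(u)],u), \qquad\text{where } u = f(d,w).
\]
(If $a$ is malformed or the lookup fails, let $h(a,w)$ be the empty
string.) The function $h$ is computable in polynomial time. Let $a_m$
be the pair consisting of $c(1^m)$ and the table of $c'$ on the set
$s(1^m)$. Since $c$, $s$, and $c'$ are poly-length, $|a_m| \leq q(m)$
for a polynomial $q$. When $a = a_m$ and $|w| = m$, we have $u = g(w)$
and $\kappa(u) \in s(1^m)$, so that
\begin{equation}
\label{eq:honest}
h(a_m,w) \in B \;\Leftrightarrow\; g(w) \in Q
\;\Leftrightarrow\; w \in A.
\end{equation}

We claim that $x \in L$ if and only if
\begin{equation}
\label{eq:formula}
\exists a\; \forall y\;
\Big[\,
\underbrace{\exists z\, \big( h(a,xyz) \in B \big)}_{\Sigmap_i}
\;\wedge\;
\underbrace{\forall z\, \big( h(a,xyz) \notin B \,\vee\, xyz \in A \big)}_{\Pip_i}
\,\Big],
\end{equation}
where $y$ and $z$ range over $\Sigma^{p(|x|)}$, and $a$ ranges over
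the strings of length at most $q(m)$, for $m = |x| + 2p(|x|)$.
If~\eqref{eq:formula} holds, then for each $y$ the first conjunct
provides a string $z$, and the second ensures that $xyz \in A$; hence
$x \in L$. If $x \in L$, take $a = a_m$. By~\eqref{eq:honest}, the
first conjunct becomes $\exists z\,(xyz \in A)$, which is true for
every $y$, and the second becomes a tautology.

By (F1), the two conjuncts lie in the indicated classes. Their
conjunction is therefore in $\Pip_{i+1}$, and it stays there after $y$
is universally quantified. Thus~\eqref{eq:formula} shows that
$L \in \Sigmap_{i+2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
As $\C'$ is not above $\C$, we have $i \geq 1$ and
$\C' \subseteq \coC$. For $A \in \C$, the problem $(A,\len)$ is in
$\chopped{\C}$. It therefore reduces to a problem in $\polycomp{\C'}$:
to itself under the first condition, and to the hard problem under the
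second. Now apply Lemma~\ref{lemma:collapse} and (F3).
\end{proof}

The computability of $c$, $c'$, and $s$ was not used, so the theorem
remains true if that requirement is dropped from the definitions.

\section{Relationship to Yap's theorem}
\label{sect:yap}

A language $A$ is in $\C/\poly$ if there are $B \in \C$ and strings
$a_0, a_1, \ldots$, with $|a_n|$ polynomially bounded in $n$, such that
$w \in A \Leftrightarrow (a_{|w|},w) \in B$ for all $w$. Yap's theorem,
in the form used in~\cite{Chen15}, says that the PH collapses if
$\C \subseteq \C'/\poly$ for classes of the PH with $\C'$ not
above~$\C$. The next proposition shows that this statement is
interchangeable with the first claim of Chen's theorem.

The forward direction and its argument are
Chen's~\cite[Theorem~17]{Chen15}. Cadoli et al.~\cite{CDLS02} give an
analogous equivalence for their classes, in which compilations need not
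be computable; the only further point here is that the advice can be
computed.

\begin{prop}
Let $\C$ and $\C'$ be classical complexity classes, with $\C'$ closed
under many-one polynomial-time reduction. Then
$\chopped{\C} \subseteq \chopped{\C'}$ if and only if
$\C \subseteq \C'/\poly$.
\end{prop}

\begin{proof}
For the forward direction, let $A \in \C$. Then $(A,\len)$ is in
$\chopped{\C'}$, say via $f$, $c$, and $B$. The strings $c(1^n)$ and
the language $\{ (a,w) \mid f(a,w) \in B \}$ place $A$ in $\C'/\poly$.

For the backward direction, let $(Q,\kappa)$ be in $\chopped{\C}$ via
$A \in \C$ and $g(x) = f(c(\kappa(x)),x)$, where
$|g(x)| \leq p(|\kappa(x)|)$. Let $B \in \C'$ witness that
$A \in \C'/\poly$. Choose $a_n$ to be the first string, ordered by
length and then lexicographically, such that
$w \in A \Leftrightarrow (a_n,w) \in B$ for all $w \in \Sigma^n$.
Its length is polynomially bounded, and it can be found by exhaustive
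search, as $A$ and $B$ are computable. Compile a parameter $k$ into
$(c(k),a_0,\ldots,a_{p(|k|)})$. From $x$ and the compilation of
$\kappa(x)$, one obtains the pair $(a_{|g(x)|},g(x))$ in polynomial
time. This pair has length polynomial in $|\kappa(x)|$, and it lies in
$B$ exactly when $x \in Q$.
\end{proof}

\section{Completeness and hardness for $\chopped{\np}$}
\label{sect:completeness}

We close with the problems that Chen proved complete for
$\chopped{\np}$~\cite[Theorem~30]{Chen15}. An instance $(H,k)$ of
$d$-HITTING-SET asks whether some set of at most $k$ vertices meets
every edge of the hypergraph $H$, whose edges have size at most $d$.
Circuits are built from AND, OR, and NOT gates. The number $k$ and all
of the parameters below are written in unary. We take as known that
the four underlying languages are $\np$-complete under many-one
polynomial-time reduction~\cite{GareyJohnson79,Papadimitriou94}; the
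last one contains the vertex cover problem as a special case.

\begin{theorem}
\label{thm:complete}
Each of the following is $\chopped{\np}$-complete:
\begin{enumerate}
\item \textup{HAM-PATH}, parameterized by the number of nodes;
\item \textup{3-SAT}, parameterized by the number of variables;
\item \textup{CIRCUIT-SAT}, parameterized by the number of gates,
inputs included;
\item \textup{$d$-HITTING-SET}, parameterized by $k$, for any fixed
$d \geq 2$.
\end{enumerate}
\end{theorem}

For hardness, no property of any particular reduction is needed. The
reason is that there are few unary strings of bounded length.

\begin{lemma}
\label{lemma:unary}
Let $\C$ be a classical complexity class, and let $(Q,\kappa)$ be a
parameterized problem such that $Q$ is $\C$-hard under many-one
polynomial-time reduction and $\kappa(u) \in \{1\}^*$ for each
$u \in Q$. Then $(Q,\kappa)$ is $\chopped{\C}$-hard.
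\end{lemma}

\begin{proof}
Let $(P,\lambda)$ be in $\chopped{\C}$ via $g$ and $A \in \C$, and let
$r$ reduce $A$ to $Q$. Fix $u_0 \notin Q$. An output of $r$ whose
parameter is not unary lies outside $Q$, so we may replace every such
output with $u_0$. The map $r \circ g$ is poly-compilable with respect
to $\lambda$, and $x \in P \Leftrightarrow r(g(x)) \in Q$. As $r$ and
$\kappa$ are poly-length, $|\kappa(r(g(x)))| \leq q(|\lambda(x)|)$ for
a polynomial $q$. Hence
$s(k) = \{ 1^j \mid 0 \leq j \leq q(|k|) \} \cup \{\kappa(u_0)\}$
completes $r \circ g$ to a poly-comp reduction.
\end{proof}

For the membership of $d$-HITTING-SET, Chen cites a known
kernelization. To remain self-contained we give a short one. It is a
variant of the linear-algebraic method of representative sets
(see~\cite[Chapter~12]{CFK15}), phrased as the selection of a basis of
polynomial constraints, in the manner of Jansen and
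Pieterse~\cite{JansenPieterse19}.

\begin{proof}[Proof of Theorem~\ref{thm:complete}]
Lemma~\ref{lemma:unary} gives hardness in all four cases. Since the
languages are in $\np$, membership follows once we transform each
instance, in polynomial time, into an equivalent one whose length is
polynomial in the parameter. Malformed strings are sent to a fixed
no-instance. In the first three cases, delete all repetitions of edges,
of literals within a clause, of clauses, and of wires, and number the
nodes, variables, or gates consecutively. For parameter value $n$, this
leaves $O(n^3)$ edges, clauses, or wires.

In the fourth case, number the vertices $1,\ldots,n$, and associate to
each edge $e$ the polynomial
\[
F_e(X_0,\ldots,X_k) = \prod_{v \in e} (X_0 + v X_1 + \cdots + v^k X_k).
\]
These polynomials have degree at most $d$, so their span over
$\mathbb{Q}$ has dimension at most $(k+2)^d$. As $d$ is fixed and $k$
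is unary, we can expand them and select a basis
$\{ F_e \mid e \in E' \}$ of the span in polynomial time, by Gaussian
elimination.

Let $S$ be any set of at most $k$ vertices, and let
$b = (b_0,\ldots,b_k)$ be given by
$\prod_{v \in S}(t - v) = \sum_j b_j t^j$. Then $F_e(b) = 0$ exactly
when $S$ meets $e$. So if $S$ meets every edge in $E'$, then every
polynomial in the span vanishes at $b$, and $S$ meets every edge
of~$H$. We therefore obtain an equivalent instance, of length
polynomial in $k$, by keeping only the edges in $E'$ and the vertices
in those edges, and renumbering.
\end{proof}

\end{document}
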